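# Exact efficiency bounds for nonparametric regression with an unknown error covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much precision is lost when the covariance Ω of $n$ regression errors is known only to lie in a set $\mathcal C_n$ of arbitrary dimension. The regressors are scalar, iid and independent of the errors, and estimators are compared at the bias of the local linear estimator. We assume that the eigenvalues of Ω are bounded away from zero, the average variance is bounded and the sample mean of the errors is negligible. If $\mathcal C_n$ is star-shaped about the identity, the minimax efficiency over all centered error laws with covariance in $\mathcal C_n$ is, asymptotically, the least ratio of the Fisher information of a mixture of such laws to the average of $\operatorname{tr}\Omega^{-1}$. If the eigenvalues are also bounded above, the same formula holds for normal errors, and nothing is lost if and only if the metric entropy of $\mathcal C_n$ is $o(n)$. Consider unrestricted panel covariances or groupwise variances with $p$ parameters, where $2p/n\to\gamma\in(0,1)$. As the eigenvalue bounds are relaxed, the efficiency tends to $1-\gamma$ under normality and to $(1-\gamma)^2$ without it.

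*AMS subject classifications:* 62G08, 62G20, 62C20

*Keywords:* Local linear estimation; Feasible generalized least squares; Minimax efficiency; Metric entropy

## 1. Introduction

A long line of work uses the covariance of the errors to improve nonparametric regression estimators. Lin and Carroll [14], Ruckstuhl et al. [23] and Wang [25] treat clustered data. Xiao et al. [26] and Linton and Mammen [15] treat serial correlation. Martins-Filho and Yao [17] bring these settings together by letting the covariance be a general function of a finite-dimensional parameter, and Su et al. [24] reduce the variance of their two-step estimator. All of these models have the form

$$Y_i=m(X_i)+U_i,\quad i=1,\dots,n,\tag{1}$$

where $U=(U_1,\dots,U_n)'$ satisfies

$$E(U)=0,\qquad E(UU')=\Omega\in\mathcal C_n\tag{2}$$

for a known set of matrices $\mathcal C_n$, which we call the covariance model.

Martins-Filho and Yao describe the best use of (2) as an open problem. It has two parts. The first concerns a known Ω. For iid regressors, the natural benchmark is the variance of the local linear estimator with the error variance replaced by $n/\operatorname{tr}\Omega^{-1}$. It is reached for particular structures in [25] and [15].

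The second part is the cost of not knowing Ω. Here the literature mainly gives sufficient conditions for the cost to vanish. Theorem 4 of [17], which extends Mandy and Martins-Filho [16], requires a consistently estimable parameter and a sparse whitening matrix with boundedly many distinct entries. Carroll [4] and Robinson [21] learn covariate-dependent variances from independent observations, and Zhou and Zhang [33] do so for covariance matrices. Rothenberg [22] computes the second-order cost of a fixed number of parameters. Large models can be costly at first order, as is known from the examples of Neyman and Scott [19] and Beck and Katz [2]. We know of no result that locates the boundary between these situations for a general covariance model, or that gives the best attainable variance beyond it.

This paper does both, for iid regressors independent of the errors and under the bounds on Ω in Assumption A3. The first contribution is an exact formula for the minimax efficiency of every covariance model that is star-shaped about the identity (Theorem 2). The errors need not be mixing or linear, and no moment beyond the second is used. The formula is an analogue of Huber's [11] minimax variance theorem in which the whole error vector is a single observation.

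The second contribution is a necessary and sufficient condition for full efficiency (Theorem 3). For star-shaped models with bounded eigenvalues, the benchmark is attainable exactly when the metric entropy is $o(n)$. Sufficiency needs neither the star shape nor the upper bound on the eigenvalues. We also evaluate the efficiency in two classical models beyond the boundary (Theorem 4). Normal errors, which are least favorable when Ω is known, are no longer least favorable there.

The upper bounds rest on a two-step estimator that adds a little artificial noise to the residuals. An arbitrary measurable whitening rule can then be applied to the whole residual vector (Theorem 1). Artificial noise has been used to measure the sensitivity of a fit by Breiman [3] and Ye [29], and to split a sample by Leiner et al. [13]. That random regressors protect inference against error dependence was shown for minimax rates by Yang [27] and for least squares tests by Zhang et al. [32]. Young et al. [31] use estimated scores in local polynomial regression with independent observations.

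Our assumption on the regressors is stronger than that of [17], where they may be mixing and heterogeneous. Also, the estimator that attains the bound of Theorem 2 is a theoretical construction whose computing time is exponential.

Section 2 lists the assumptions and defines efficiency. Section 3 presents the estimator and the general theorems. Section 4 gives applications and Section 5 a summary. Proofs are in Appendix A.

## 2. A nonparametric regression model with a general covariance model

Fix $x\in(0,1)$, a kernel $K$ and bandwidths $h=h_n$. Put $t_i=(X_i-x)/h$ and $S_n=(nh)^{-1}\sum_iK(t_i)(1,t_i)'(1,t_i)$. The local linear estimator (LLE) is $\sum_iw_iY_i$, where $w_i=(nh)^{-1}(1,0)S_n^{-1}(1,t_i)'K(t_i)$, or $w_i=0$ if $S_n$ is singular. Its mean given the regressors is

$$m_n(x)=\sum_{i=1}^nw_i\,m(X_i).$$

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms, and $\preceq$ is the positive semidefinite order. We write $y_+=\max(y,0)$, $\bar U=n^{-1}\sum_iU_i$ and $1_n=(1,\dots,1)'$.

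**Assumption A1.** 1. The $X_i$ are iid on $[0,1]$ and independent of $U$. 2. Their density $f$ is bounded, bounded away from zero and continuous at $x$. 3. $m$ belongs to the class $\mathcal M$ of functions with Lipschitz constant at most $L$, for a fixed $L>0$.

**Assumption A2.** 1. $K$ is a symmetric Lipschitz probability density on $\mathbb R$ that vanishes outside $[-1,1]$. 2. $h\to0$ and $nh^3\to\infty$.

**Assumption A3.** 1. For a constant $\kappa\ge1$, every $\Omega\in\mathcal C_n$ satisfies $\Omega\succeq\kappa^{-1}I_n$ and $\operatorname{tr}\Omega\le\kappa n$. 2. $\sup_{\Omega\in\mathcal C_n}h\,1_n'\Omega1_n/n\to0$.

**Assumption A4.** If $\Omega\in\mathcal C_n$ and $0\le t\le1$, then $(1-t)I_n+t\Omega\in\mathcal C_n$.

**Assumption A5.** $\Omega\preceq\kappa I_n$ for every $\Omega\in\mathcal C_n$.

Assumption A3 allows unbounded eigenvalues. Its second part gives $\sqrt{nh}\,\bar U=o_p(1)$ and follows from A5. Assumption A4 is the star shape. It holds for every convex model that contains $I_n$. Assumptions A4 and A5 are in force only where stated.

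If $m$ is twice continuously differentiable near $x$, then $m_n(x)=m(x)+\frac12h^2m^{(2)}(x)\int t^2K(t)\,dt+o_p(h^2)$; see [9]. Taking $m_n(x)$ as the target therefore compares estimators at the bias of the LLE, as is done in [17,24].

Let $\mathcal P_n$ be the class of all laws of $U$ that satisfy (2), and let $\mathcal N_n$ consist of the normal ones. We write $\mathcal Q_n$ for either class and $\Omega_P$ for the covariance of $P$. For any estimator $\dot m$, possibly randomized, put

$$\Delta_n(\dot m)=\Big(\frac{nhf(x)}{\int K^2}\Big)^{1/2}\big(\dot m-m_n(x)\big),\qquad a(\Omega)=\frac{\operatorname{tr}\Omega^{-1}}n .$$

Under A3, $a(\Omega)\in[\kappa^{-1},\kappa]$. Define

$$R_n(\dot m,M)=\sup_{m\in\mathcal M,\;P\in\mathcal Q_n}E\min\{M,\;a(\Omega_P)\Delta_n(\dot m)^2\},$$

$$\frac1{\operatorname{eff}(\mathcal Q)}=\inf_{\dot m}\;\lim_{M\to\infty}\limsup_{n\to\infty}R_n(\dot m,M).\tag{3}$$

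The infimum is over all sequences of estimators. Theorem 3 shows that $\operatorname{eff}=1$ when $\mathcal C_n$ is a single matrix. Thus $\operatorname{eff}(\mathcal Q)$ is the largest fraction of the known-covariance precision that can be guaranteed throughout the model.

To compare the benchmark with earlier estimators, let $(v_{ij})$ be the inverse of the square root of Ω used for pre-whitening. The variance factors of the estimators in [24] and [17] are the second and third members of

$$\frac n{\operatorname{tr}\Omega^{-1}}=\frac n{\sum_{i,j}v_{ij}^2}\;\le\;\frac n{\sum_iv_{ii}^2}\;\le\;\frac1n\sum_iv_{ii}^{-2}.$$

## 3. Two-step estimation: asymptotic normality and efficiency

A *rule* is a sequence of measurable maps $v:\mathbb R^n\to\mathbb R^n$ with $\|v\|^2\le n$. It may use auxiliary random variables that are independent of everything else. A typical rule estimates Ω from its argument $w$ and returns $\hat\Omega^{-1}w$, rescaled to length $\sqrt n$. Fix a rule and $\tau>0$.

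*Step 1.* Draw a set $\mathcal S$ of $\lceil n^{9/10}\rceil$ indices uniformly at random, and put $n_2=n-|\mathcal S|$. Divide $[0,1]$ into $\lceil n^{3/10}\rceil$ equal bins. On each bin let $\tilde m$ be the mean of the $Y_i$ with $i\in\mathcal S$ and $X_i$ in the bin, or zero if there are none. Put $\hat U_i=Y_i-\tilde m(X_i)$ for all $i$, and $\bar r=n_2^{-1}\sum_{i\notin\mathcal S}\hat U_i$.

*Step 2.* Draw an independent $Z\sim N(0,I_n)$ and put $W=\hat U+\tau Z$. In $v(W)$, set to zero the coordinates in $\mathcal S$ and those whose absolute value exceeds $\ln n$. Then center the coordinates outside $\mathcal S$ at their mean, and call the result $\hat v$. Define

$$\hat b=\frac{Z'\hat v}{n_2\tau},\qquad \hat Y_i=\begin{cases}Y_i,&i\in\mathcal S,\\ \tilde m(X_i)+\bar r+\hat v_i/\hat b,&i\notin\mathcal S,\end{cases}\qquad\hat m(x)=\sum_{i=1}^nw_i\hat Y_i,\tag{4}$$

where $\hat v_i/\hat b$ is read as zero if $\hat b=0$.

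The statistic $\hat b$ measures how strongly the rule responds to its input. Dividing by it corrects for any overfitting inside the rule.

**Theorem 1.** *Assume A1, A2 and $\|U\|^2=O_p(n)$. The function $m\in\mathcal M$ and the law of $U$ may vary with $n$, and $U$ may be deterministic. For any rule and any fixed $\tau>0$, put $b=Z'v(W)/(n\tau)$ and $\Delta^\circ=\Delta_n(\hat m(x)-\bar U)$. Then $\hat b=b+o_p(1)$, and the following hold.*

1. *If $1/\hat b=O_p(1)$, then $\Delta^\circ/\hat\sigma\xrightarrow{d}N(0,1)$, where $\hat\sigma=\|\hat v\|/(\sqrt n\,|\hat b|)$.*
2. *For every $M>0$, $\kappa\ge1$ and all numbers $a_n\in[\kappa^{-1},\kappa]$,*
$$E\min\{M,a_n(\Delta^\circ)^2\}\le E\min\{M,a_n/b_+^2\}+o(1).$$

The rule need not be continuous, stable or consistent, and the quantity $b$ alone bounds the risk. It remains to find how large $b$ can be made throughout a model.

For a law $Q$ on $\mathbb R^n$ with a weakly differentiable density $q$, let $\mathcal I(Q)=\int\|\nabla q\|^2/q$. For other laws let $\mathcal I(Q)=\infty$. Define

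$$e(\mathcal Q_n)=\inf\frac{\mathcal I\big(\sum_j\pi_jP_j\big)}{\sum_j\pi_j\operatorname{tr}\Omega_{P_j}^{-1}},\tag{5}$$

where the infimum is over finite mixtures of laws $P_j\in\mathcal Q_n$. This number involves neither the regression function nor the regressors. A single normal law shows that $e(\mathcal Q_n)\le1$. Under A3, the Cramér–Rao inequality $\mathcal I(Q)\ge n^2/E\|U\|^2$ gives $e(\mathcal Q_n)\ge\kappa^{-2}$.

**Theorem 2.** *Under A1–A4,*
$$\operatorname{eff}(\mathcal P)=\liminf_{n\to\infty}e(\mathcal P_n).$$
*Under A1–A5, also*
$$\operatorname{eff}(\mathcal N)=\liminf_{n\to\infty}e(\mathcal N_n).$$
*In each case the infimum in (3) is attained by an estimator of the form (4), with a suitable rule and $\tau=\tau_n$.*

The normal case has a simple interpretation. If Ω is random and $U$ given Ω is $N(0,\Omega)$, the score of the mixture $Q$ is $-E(\Omega^{-1}U\mid U)$. Hence

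$$\mathcal I(Q)=E\operatorname{tr}\Omega^{-1}-E\|\Omega^{-1}U-E(\Omega^{-1}U\mid U)\|^2.\tag{6}$$

The lost efficiency is therefore the largest relative Bayes risk in estimating $\Omega^{-1}U$ from $U$. This is the loss that Efron and Morris [8] use to assess empirical Bayes rules.

We next determine when there is no loss. Put $d_n(\Omega,\Gamma)=n^{-1}\|\Omega-\Gamma\|_1$. Let $H_n(\epsilon)$ be the logarithm of the least size of an $\epsilon$-net of $\mathcal C_n$ in this metric, with centers in $\mathcal C_n$. Consider the condition

$$H_n(\epsilon)=o(n)\quad\text{for every }\epsilon>0.\tag{7}$$

**Theorem 3.** *Assume A1–A3.*

1. *Condition (7) implies $\operatorname{eff}(\mathcal P)=\operatorname{eff}(\mathcal N)=1$.*
2. *If A4 and A5 also hold, the following are equivalent:*
   - *(a) condition (7);*
   - *(b) $\operatorname{eff}(\mathcal P)=1$;*
   - *(c) $\operatorname{eff}(\mathcal N)=1$;*
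   - *(d) some estimator satisfies $d_n(\hat\Omega,\Omega)\to0$ in probability, uniformly over $m\in\mathcal M$ and $P\in\mathcal N_n$.*

The rule for part 1 is explicit. Among the inverses $B$ of the matrices in a net of $\mathcal C_n$, take

$$\hat B=\arg\min_B\frac{\|BW\|}{\operatorname{tr}B},\qquad v(W)=\sqrt n\,\frac{\hat BW}{\|\hat BW\|}.\tag{8}$$

Choosing a working covariance by minimizing an estimated variance is the principle of Young and Shah [30]. Here it is applied to a single error vector, with no independent replications.

The nonparametric nature of $m$ is not essential to these results.

**Corollary 1.** *Suppose that $\mathcal M$ is replaced by the affine functions with slope $|\vartheta|\le L$, and $\Delta_n$ by $(n\operatorname{Var}X_1)^{1/2}(\dot\vartheta-\vartheta)$. Replace $\hat m(x)$ by the least squares slope of $\hat Y_i$ on $(1,X_i)$. Then Theorems 1–3, and Theorem 4 below, remain valid. Assumptions A2 and A3.2 and the centering at $\bar U$ are not needed.*

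## 4. Selected applications

### 4.1. Models with $o(n)$ parameters

Assume A1–A3. A subset of a ball of radius $r$ in a $p$-dimensional normed space has an $\epsilon$-net of size at most $(1+2r/\epsilon)^p$. This verifies (7), and hence full efficiency for all error laws, in three cases.

*Linear structures.* If $\mathcal C_n$ lies in a linear space of dimension $p_n$, then A3 gives $H_n(\epsilon)\le p_n\ln(1+2\kappa/\epsilon)$, so $p_n=o(n)$ suffices. This covers variance component models and moving averages of order $o(n)$. By comparison, a nontrivial MA(1) covariance has a dense inverse and so violates the sparsity condition TA 4.2 of [17].

*Autoregressions.* Consider stationary AR($p_n$) errors with spectral density in $[\kappa^{-1},\kappa]$, normalized to equal one for unit white noise. The reciprocal of this density is a cosine polynomial of degree $p_n$. Moreover $d_n$ is at most $\kappa^2$ times the uniform distance between the reciprocals. Again $p_n=o(n)$ suffices.

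*Nonlinear parametrizations.* Suppose that θ ranges over a subset of the unit ball of $\mathbb R^{p_n}$ and that $d_n(\Omega(\theta_1),\Omega(\theta_2))\le L_n\|\theta_1-\theta_2\|$. Then $p_n\ln(2+L_n)=o(n)$ suffices, whether or not θ is identified.

### 4.2. Panel data and groupwise heteroscedasticity

Suppose there are $G$ groups, each with $N$ clusters of size $J$, so that $n=GNJ$. Let $\mathcal C_n$ consist of all matrices

$$\Omega=\operatorname{diag}(I_N\otimes\Sigma_1,\dots,I_N\otimes\Sigma_G),\qquad\kappa^{-1}I_J\preceq\Sigma_g\preceq\kappa I_J.\tag{9}$$

This model satisfies A3–A5 and has $p=GJ(J+1)/2$ parameters. The case $G=1$ is the unrestricted panel covariance, which appears in Parks [20] and is criticized in [2]. The case $J=1$ is the variance structure of Neyman and Scott [19].

**Theorem 4.** *Assume A1, A2 and (9), with $2p/n=(J+1)/N\to\gamma\in(0,1)$. For every κ,*
$$\operatorname{eff}(\mathcal N)\ge1-\gamma,\qquad\operatorname{eff}(\mathcal P)\ge(1-\gamma)^2.$$
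*If $G=1$ for all $n$, or $J=1$ for all $n$, then*
$$\lim_{\kappa\to\infty}\operatorname{eff}(\mathcal N)=1-\gamma,\qquad\lim_{\kappa\to\infty}\operatorname{eff}(\mathcal P)=(1-\gamma)^2.$$

In these two models, for large κ, each covariance parameter costs two observations when the errors are normal. When only (2) is known, the efficiency factor is squared. The normal constant has classical antecedents: $1-2/N$ is the efficiency of the estimator in [19], and $(J+1)/N$ is the risk of the basic rule in [8]. Since γ can be arbitrarily small, the order $o(n)$ for linear structures in Section 4.1 cannot be improved.

## 5. Summary

For iid regressors and a star-shaped covariance model satisfying A3, the cost of an unknown covariance is given by the Fisher information ratio (5). With bounded eigenvalues, the cost vanishes exactly when the entropy of the model is $o(n)$. This boundary is the same for normal and for arbitrary errors, although the costs beyond it can differ. We have not treated dependent regressors, nor determined for which models the bound can be attained in polynomial time.

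## Appendix A

We use the following standard facts, in which $Z\sim N(0,I_n)$.

**(F1)** For a Borel set $A$, $P(Z\in A)\,P(\operatorname{dist}(Z,A)\ge r)\le e^{-r^2/4}$ [18].

**(F2)** $P(Z+\mu\in A)\le P(Z\in A)^{1/2}e^{\|\mu\|^2/2}$. This is the Cauchy–Schwarz inequality applied to the likelihood ratio. It remains true if $A$ also involves variables independent of $Z$.

**(F3)** For $B\succeq0$, each of the events $Z'BZ-\operatorname{tr}B\ge2\|B\|_F\sqrt y+2\|B\|y$ and $Z'BZ-\operatorname{tr}B\le-2\|B\|_F\sqrt y$ has probability at most $e^{-y}$ [12, Lemma 1]. Hence $\max|Z'BZ-\operatorname{tr}B|=o_p(n)$ over any $e^{o(n)}$ symmetric matrices of bounded norm.

**(F4)** Let $U\sim Q$ have finite second moments, and let $Q^s$ be the law of $U+\sqrt sZ$ with $Z$ independent of $U$. Then $\mathcal I(Q^s)\le\mathcal I(Q)$. For $s>0$, the differential entropy of $Q^s$ has derivative $\mathcal I(Q^s)/2$ (de Bruijn's identity) [7].

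**(F5)** In a regular family with Fisher information at most ι on $[-T,T]$, every estimator has maximal mean squared error at least $(\iota+\pi^2/T^2)^{-1}$. This is the van Trees inequality with a squared cosine prior [10].

**(F6)** Suppose $k$ equally likely laws each have Kullback–Leibler divergence at most $D$ from a fixed law. Then any procedure for identifying the true one errs with probability at least $1-(D+\ln2)/\ln k$ (Fano's inequality) [5].

**(F7)** For $J\le N$, all singular values of an $N\times J$ standard normal matrix lie within $\sqrt J+y$ of $\sqrt N$, with probability at least $1-2e^{-y^2/2}$ [6].

Statements that are uniform in $(m,P)$ are proved along arbitrary sequences of such pairs. The letter $C$ denotes a generic constant.

**Proof of Theorem 1.** By construction, $\|\hat v\|^2\le n$, $|\hat v_i|\le2\ln n$, $\sum_i\hat v_i=0$ and $\hat b=O_p(1)$. At most $k_n=|\mathcal S|+n/\ln^2n=o(n)$ coordinates of $v(W)$ are set to zero. By Hölder's inequality they contribute at most $\sqrt n\,k_n^{1/4}(\sum_iZ_i^4)^{1/4}=o_p(n)$ to $Z'v(W)$. Centering contributes $O_p(\sqrt n)$. Hence $\hat b=b+o_p(1)$. The rest of the proof has four steps.

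*Step 1: the pilot.* Put $\delta=m+\bar U-\tilde m$, so that $\hat U_i=U_i-\bar U+\delta(X_i)$. Condition on $U$, with $\|U\|^2\le Cn$. With probability tending to one, no bin is empty.

Given that a bin contains $k\ge1$ pilot points, their indices are a simple random sample from $\{1,\dots,n\}$. The mean of their errors therefore differs from $\bar U$ by at most $C/k$ in mean square. The count $k$ is binomial with mean of order $n^{3/5}$, so $E(k^{-1}1_{k\ge1})\le Cn^{-3/5}$. Also, $m$ varies by at most $Ln^{-3/10}$ on a bin. Thus the supremum of $\delta^2$ over any one bin, restricted to the event that no bin is empty, has expectation at most $Cn^{-3/5}$.

Let $\phi=\phi_n$ be any nonrandom functions with

$$E\phi(X_1)=0,\qquad E\phi(X_1)^2=1,\qquad\|\phi\|_\infty=O(n^{1/6}).\tag{10}$$

Summing over bins gives

$$\|\delta\|_\infty=O_p(n^{-3/20}),\qquad\int(1+|\phi|)\delta^2f=O_p(n^{-3/5}).\tag{11}$$

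In particular, $c=\int\phi\delta f=O_p(n^{-3/10})$ and $\sum_{i\notin\mathcal S}\delta(X_i)^2=O_p(n^{2/5})$. For later use, note that

$$\|\hat U-U\|^2=o_p(n)\quad\text{whenever }\bar U=o_p(1).\tag{12}$$

*Step 2: the conditional law of the regressors.* Let $\mathcal F_0$ be generated by $U$, $\mathcal S$, $(X_i,Z_i)_{i\in\mathcal S}$ and the auxiliary variables of the rule. For $i\notin\mathcal S$ put $V_i=\delta(X_i)+\tau Z_i$. Let $\mathcal F$ be generated by $\mathcal F_0$ and these $V_i$. Then $W$ and $\hat v$ are $\mathcal F$-measurable.

Given $\mathcal F_0$, the pairs $(X_i,V_i)_{i\notin\mathcal S}$ are iid. Given $\mathcal F$, the $X_i$ with $i\notin\mathcal S$ are therefore independent, with densities proportional to

$$f(t)\exp\{V_i\delta(t)/\tau^2-\delta(t)^2/(2\tau^2)\}.$$

With probability tending to one, $\max_i|V_i|\le\ln n$ and $\|\delta\|_\infty\le n^{-1/10}$. The exponential then equals $1+V_i\delta(t)/\tau^2+O(\delta(t)^2\ln^2n)$, uniformly in $i$ and $t$. Consequently $\operatorname{Var}(\phi(X_i)\mid\mathcal F)=1+o(1)$ uniformly in $i$. Furthermore, $\mu_i=E(\phi(X_i)\mid\mathcal F)$ satisfies

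$$\max_{i\notin\mathcal S}\Big|\mu_i-\frac{cV_i}{\tau^2}\Big|\le C\ln^2n\Big(\int|\phi|\delta^2f+|c|\int|\delta|f\Big)=o_p(n^{-1/2}).\tag{13}$$

Define the $\mathcal F$-measurable variable $b^*=(n_2\tau^2)^{-1}\sum_{i\notin\mathcal S}\hat v_iV_i$. By the Cauchy–Schwarz inequality, $b^*-\hat b=O_p(n^{-3/10})$, so $\sqrt n\,c\,(b^*-\hat b)=o_p(1)$. Since $\sum_i|\hat v_i|\le n$, (13) gives

$$n^{-1/2}\sum_{i\notin\mathcal S}\hat v_i\mu_i=n^{-1/2}n_2c\,\hat b+o_p(1).\tag{14}$$

*Step 3: cancellation of the pilot error.* Put $\varepsilon_i=\hat Y_i-m(X_i)-\bar U$. Since $\sum_i\hat Y_i=\sum_iY_i$, we have $\sum_i\varepsilon_i=0$.

For $i\in\mathcal S$, $\varepsilon_i=U_i-\bar U$. Given $U$, the sum $n^{-1/2}\sum_{i\in\mathcal S}\phi(X_i)\varepsilon_i$ has mean zero and variance at most $|\mathcal S|\|U\|^2/n^2=o_p(1)$.

For $i\notin\mathcal S$, $\varepsilon_i=\hat v_i/\hat b-\delta(X_i)+\bar r$. We have $|\bar r|\le|\mathcal S|^{1/2}\|U\|/n_2+\|\delta\|_\infty=o_p(1)$ and $n^{-1/2}\sum_{i\notin\mathcal S}\phi(X_i)=O_p(1)$. Given $\mathcal F_0$, the sum $n^{-1/2}\sum_{i\notin\mathcal S}\phi(X_i)\delta(X_i)$ has mean $n^{-1/2}n_2c$ and variance at most $\|\delta\|_\infty^2$.

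Combining these facts with (14) gives, on $\{\hat b\ne0\}$,

$$\frac{\hat b}{\sqrt n}\sum_{i=1}^n\phi(X_i)\varepsilon_i=\xi(\phi)+o_p(1),\qquad\xi(\phi)=\frac1{\sqrt n}\sum_{i\notin\mathcal S}\hat v_i\{\phi(X_i)-\mu_i\}.\tag{15}$$

Given $\mathcal F$, the terms of $\xi(\phi)$ are independent, centered and uniformly $O(n^{-1/3}\ln n)$. Their variances sum to $(1+o_p(1))\|\hat v\|^2/n$.

*Step 4: the local linear fit.* For $j=0,1$, let $\phi_j(X_i)$ be $t_i^jK(t_i)$, centered and divided by its standard deviation. The variance of $t_i^jK(t_i)$ is asymptotic to $hf(x)\int t^{2j}K^2$, so (10) holds by A2. Also $S_n\to f(x)\operatorname{diag}(1,\int t^2K)$ in probability. Since $\sum_iw_i=1$ when $S_n$ is nonsingular, and $\sum_i\varepsilon_i=0$, (15) yields

$$\hat b\,\Delta^\circ=\xi(\phi_0)+o_p(1)\quad\text{on }\{\hat b\neq0\}.\tag{16}$$

Suppose $1/\hat b=O_p(1)$. Then $\sqrt n/\|\hat v\|=O_p(1)$, because $|\hat b|\le\|Z\|\|\hat v\|/(n_2\tau)$. Hence $\Delta^\circ/\hat\sigma=\operatorname{sgn}(b^*)\sqrt n\,\xi(\phi_0)/\|\hat v\|+o_p(1)$. Lindeberg's theorem, applied given $\mathcal F$, proves part 1.

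For part 2, on $\{b^*\le(\kappa M)^{-1/2}\}$ we have $\min\{M,a_n/(b^*_+)^2\}=M$. On the complement, $\Delta^\circ=\xi(\phi_0)/b^*+o_p(1)$, and Jensen's inequality gives

$$E\big[\min\{M,a_n\xi(\phi_0)^2/b^{*2}\}\mid\mathcal F\big]\le\min\{M,a_n/b^{*2}\}+o_p(1).$$

The functions $y\mapsto\min\{M,a_ny^2\}$ and $y\mapsto\min\{M,a_n/y_+^2\}$ are bounded and Lipschitz, uniformly in $n$. Since $b^*=b+o_p(1)$, part 2 follows. □

Theorem 2 requires three lemmas. For $\sigma>0$ and measurable $\psi:\mathbb R^n\to\mathbb R^n$, define the *gain* of the pair $(\psi,\sigma)$ by

$$g_{\psi,\sigma}(u)=\sigma^{-2}-n^{-1}E\|\psi(u+\sigma Z)-Z/\sigma\|^2\in[-\infty,\sigma^{-2}].$$

The first lemma turns a gain, which is only an average, into a bound on $b$ that holds with high probability. Its use of concentration follows the idea of the blowing-up lemma [1].

**Lemma 1.** *Assume A1–A3. Fix $\epsilon>0$ and $\sigma_1,\dots,\sigma_k>0$, and let $\psi_1,\dots,\psi_k$ be measurable maps that may depend on $n$. Put $g_l=g_{\psi_l,\sigma_l}$ and*
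$$\beta(u)=\max_{l\le k}\ \sup_{\|u^\dagger-u\|<n^{1/4}}\{g_l(u^\dagger)_+\}^{1/2}.$$
*For $\tau=\min_l\sigma_l/2$ there is a rule such that $b\ge\beta(U)-6\epsilon$ with probability tending to one, uniformly over $\mathcal M$ and $\mathcal P_n$.*

**Proof.** Let $\eta=\epsilon^2\tau^2/4$ and $\nu=\lceil e^{\eta n}\rceil$. On input $w$, draw independent $N(0,I_n)$ vectors $Z^*$ and $Z_{lj}$, for $l\le k$ and $j\le\nu$. Form

$$w_{lj}=w+\tau Z^*+(\sigma_l^2-2\tau^2)^{1/2}Z_{lj},\qquad y_{lj}=y_l(w_{lj}),$$

where $y_l=\psi_l/\|\psi_l\|$ and $0/0=0$. Let $\hat y$ maximize $y'Z^*$ over the zero vector and the $y_{lj}$. The rule returns $v=\sqrt n\,\hat y$.

We first take the input $w=u+\tau Z$ with $u$ fixed. All bounds below are uniform in $u$.

*Step 1: selection.* The vector $\bar Z_{lj}=(w_{lj}-u)/\sigma_l$ is standard normal and determines $y_{lj}$. Each of $Z/\tau-\bar Z_{lj}/\sigma_l$ and $Z^*/\tau-\bar Z_{lj}/\sigma_l$ is uncorrelated with $\bar Z_{lj}$, hence independent of it, and has covariance at most $\tau^{-2}I_n$.

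Put $T_{lj}=y_{lj}'\bar Z_{lj}/\sigma_l$. Outside an event of probability $4k\nu e^{-2\eta n}$, both $y_{lj}'Z/\tau$ and $y_{lj}'Z^*/\tau$ are within $\epsilon\sqrt n$ of $T_{lj}$ for all $l$ and $j$. In that case

$$\hat y'Z/\tau\ge\max_{l,j}(T_{lj})_+-3\epsilon\sqrt n.\tag{17}$$

*Step 2: existence of a good candidate.* Fix $l$ with $g=g_l(u)>\epsilon^2$, and let

$$A=\{z:\;y_l(u+\sigma_lz)'z/\sigma_l\ge\sqrt n\,(g^{1/2}-\epsilon)\}.$$

For any vectors ψ and $z$, $2\psi'z-\|\psi\|^2\le(\psi'z/\|\psi\|)_+^2$. Therefore

$$ng\le n(g^{1/2}-\epsilon)^2+\sigma_l^{-2}E\big(\|Z\|^21_A(Z)\big).$$

Since $E\|Z\|^4\le3n^2$, we obtain $P(Z\in A)\ge p_0$, where $p_0=\epsilon^4\sigma_l^4/3$.

Write $\bar Z_{lj}=\rho\zeta+(1-\rho^2)^{1/2}Z_{lj}$, where $\zeta=(Z+Z^*)/\sqrt2$ and $\rho^2=2\tau^2/\sigma_l^2\le1/2$. Put $q(\zeta)=P(\bar Z_{l1}\in A\mid\zeta)$. The set $\{q\ge p_0/2\}$ has probability at least $p_0/2$. By (F1), ζ lies within distance $(\eta n/2)^{1/2}$ of this set, except with probability $(2/p_0)e^{-\eta n/8}$.

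By (F2), $q(\zeta_1)\le q(\zeta)^{1/2}e^{\|\zeta_1-\zeta\|^2/2}$ for all $\zeta_1$. So for such ζ, $q(\zeta)\ge p_0^2e^{-\eta n/2}/4$. The conditional probability that no $\bar Z_{lj}$, $j\le\nu$, falls in $A$ is then at most $\exp(-p_0^2e^{\eta n/2}/4)$.

Together with (17), this gives a constant $c_0>0$ such that, for all large $n$ and all $u$,

$$P\Big(\frac{Z'v(u+\tau Z)}{n\tau}<\max_l\{g_l(u)_+\}^{1/2}-4\epsilon\Big)\le e^{-c_0n}.\tag{18}$$

*Step 3: residuals.* Condition on $U$ and $\hat U$, which are independent of $Z$ and of the auxiliary variables. Choose $u^\dagger$ that attains $\beta(U)$ to within ε, and put $D=\hat U-u^\dagger$. Then $\|D\|\le\|\hat U-U\|+n^{1/4}=o_p(\sqrt n)$ by (12).

We have $W=u^\dagger+\tau\tilde Z$ with $\tilde Z=Z+D/\tau$. By (F2), the event in (18), with $(u^\dagger,\tilde Z)$ in place of $(u,Z)$, has conditional probability at most $\exp\{-c_0n/2+\|D\|^2/(2\tau^2)\}=o_p(1)$. Finally, $b$ differs from $\tilde Z'v(W)/(n\tau)$ by at most $\|D\|/(\sqrt n\,\tau^2)=o_p(1)$. □

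**Lemma 2.** *Assume A3 and A4, and put $e_n=e(\mathcal Q_n)$. For each $n$ and $\sigma>0$ there is a map ψ such that*
$$E_P\,g_{\psi,\sigma}(U)\ge t_P:=\frac{e_n\,a(\Omega_P)}{1+\kappa\sigma^2}\qquad\text{for all }P\in\mathcal Q_n.$$

**Proof.** Let $Q=\sum_j\pi_jP_j$ be a finite mixture. The expected gain under $Q$ is maximized by $\psi(w)=E(Z/\sigma\mid U+\sigma Z=w)$, which is minus the score of $Q^{\sigma^2}$. The maximum is $\mathcal I(Q^{\sigma^2})/n$.

By A4, the law of $(U+\sigma Z)/(1+\sigma^2)^{1/2}$ under $P_j$ belongs to $\mathcal Q_n$. The ratio in (5) is invariant under rescaling, and $\Omega+\sigma^2I_n\preceq(1+\kappa\sigma^2)\Omega$. Hence

$$\mathcal I(Q^{\sigma^2})\ge e_n\sum_j\pi_j\operatorname{tr}(\Omega_{P_j}+\sigma^2I_n)^{-1}\ge n\sum_j\pi_jt_{P_j}.$$

The gain is concave in ψ. By the separating hyperplane theorem, for any $P_1,\dots,P_k$ and $\alpha>0$ there is thus a ψ with $E_{P_j}g_{\psi,\sigma}\ge t_{P_j}-\alpha$ for all $j$.

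Fix $P_0\in\mathcal Q_n$, and in $L^2(P_0^{\sigma^2})$ consider the sets $\{\psi:E_Pg_{\psi,\sigma}\ge t_P-\alpha\}$, for $P\in\mathcal Q_n$ and $\alpha>0$. They are convex. They are closed by Fatou's lemma, because all the laws $P^{\sigma^2}$ are equivalent to Lebesgue measure. Those with $P=P_0$ are bounded, hence weakly compact. We have shown that every finite intersection is nonempty, so the whole intersection is nonempty. □

**Lemma 3.** *Assume A1 and A2, and let $Q_n=\int P\,d\Pi_n(P)$ have a continuously differentiable density. Suppose that, along a subsequence, $\mathcal I(Q_n)/n\le\iota+o(1)$ and*
$$\Pi_n\{P:\;P\in\mathcal Q_n,\ a(\Omega_P)\ge a_0-o(1)\}\to1,$$
*where $a_0>0$. Then $\operatorname{eff}(\mathcal Q)\le\iota/a_0$.*

**Proof.** Fix $T$, and let $m^\theta=\theta\phi_0/\sqrt n$ for $|\theta|\le T$, with $\phi_0$ as in the proof of Theorem 1. The Lipschitz constant of $m^\theta$ is $O((nh^3)^{-1/2})$, so $m^\theta\in\mathcal M$ for large $n$.

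Let $U\sim Q_n$, with density $q_n$. The $\phi_0(X_i)$ are iid, standardized and independent of $U$. The information about θ in the sample is therefore

$$n^{-1}E\Big(\sum_i\phi_0(X_i)\,\partial_i\ln q_n(U)\Big)^2=\mathcal I(Q_n)/n.$$

Since $\sum_iw_iK(t_i)\to\int K^2$ in probability, $(nhf(x)/\int K^2)^{1/2}m_n^\theta(x)=\theta\rho_n$, where $\rho_n\to1$ in probability and $\rho_n$ does not depend on θ.

Given $\dot m$, let $\dot\theta$ be the projection of $(nhf(x)/\int K^2)^{1/2}\dot m$ onto $[-T,T]$. Uniformly in θ,

$$E(\dot\theta-\theta)^2\le E\min\{4T^2,\Delta_n(\dot m)^2\}+o(1)\le a_0^{-1}R_n(\dot m,4a_0T^2)+o(1).$$

The second inequality follows by conditioning on $P$. By (F5), $\limsup_nR_n(\dot m,4a_0T^2)\ge a_0/(\iota+\pi^2/T^2)$. Let $T\to\infty$. □

**Proof of Theorem 2.** Write $e_n=e(\mathcal Q_n)$.

*Step 1: no estimator does better.* Choose a finite mixture $Q$ whose ratio in (5) is at most $e_n+1/n$. To apply Lemma 3, we need a mixture over which $\operatorname{tr}\Omega_P^{-1}$ is nearly constant.

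Label each component by $\ell=\lceil\operatorname{tr}\Omega_P^{-1}\rceil\in[n/\kappa,\kappa n+1]$, and write $Q=\sum_\ell\pi_\ell Q_\ell$. The mutual information between the label and $U+\sqrt sZ$ lies between $0$ and $\ln(\kappa n+1)$. By (F4), its derivative in $s$ is $\frac12\{\mathcal I(Q^s)-\sum_\ell\pi_\ell\mathcal I(Q_\ell^s)\}$. The mean value theorem gives $s\in[n^{-1/2},2n^{-1/2}]$ with

$$\sum_\ell\pi_\ell\mathcal I(Q_\ell^s)\le\mathcal I(Q)+2\sqrt n\ln(\kappa n+1)\le(e_n+o(1))\sum_\ell\pi_\ell\,\ell.$$

Hence $\mathcal I(Q_\ell^s)\le(e_n+o(1))\ell$ for some ℓ.

Rescale $Q_\ell^s$ by $(1+s)^{-1/2}$. By A4, the result is a mixture of laws in $\mathcal Q_n$, each with $\operatorname{tr}\Omega_P^{-1}=(1+o(1))\ell$. Pass to a subsequence along which $e_n$ tends to its lower limit and $\ell/n$ converges. Lemma 3 gives $\operatorname{eff}(\mathcal Q)\le\liminf e_n$.

For attainment, fix $M,\epsilon,\sigma>0$. Take ψ from Lemma 2 and put $g=g_{\psi,\sigma}$. For $P\in\mathcal Q_n$, write $\Omega=\Omega_P$, $a=a(\Omega)$ and $t=t_P$. Note that $\kappa^{-3}(1+\kappa\sigma^2)^{-1}\le t\le a$. In Steps 2 and 3 we find a list of pairs for Lemma 1, not depending on $P$, such that

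$$E_P\min\{M,a/\beta(U)^2\}\le(1+\epsilon)\,a/t+o(1)\tag{19}$$

uniformly in $P$.

*Step 2: normal errors.* Use the single pair $(\psi,\sigma)$. Since $g\le\sigma^{-2}$ and $E_Pg\ge t$, the set $\{g\ge t/(1+\epsilon)\}$ has $P$-probability at least $\sigma^2t\epsilon/(1+\epsilon)$. By (F1) and A5, $U$ is at distance less than $n^{1/4}$ from this set with probability tending to one. Then $\beta(U)^2\ge t/(1+\epsilon)$, which gives (19).

*Step 3: arbitrary errors.* Concentration is no longer available, and we use changes of scale instead. First we claim that

$$E\,g(\tilde U)\ge t\quad\text{for every centered }\tilde U\text{ with covariance }\Gamma\preceq\Omega.\tag{20}$$

Mix the law of $\tilde U$ with $N(0,\alpha^{-1}\{\Omega-(1-\alpha)\Gamma\})$, giving weight α to the latter. The mixture is centered with covariance Ω, so it lies in $\mathcal P_n$. Lemma 2 gives $t\le(1-\alpha)Eg(\tilde U)+\alpha\sigma^{-2}$. Letting $\alpha\to0$ proves (20).

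For $\lambda\ne0$, the pair $(\lambda\psi(\lambda\,\cdot),\,\sigma/|\lambda|)$ has gain $\lambda^2g(\lambda u)$. Let $\mathcal R=\{\epsilon,2\epsilon,\dots,k\epsilon\}$ with $k\epsilon\ge M$. Take the list of these pairs for $\lambda=\pm r^{-1/2}$, $r\in\mathcal R$.

Let $r(u)$ be the largest $r\in\mathcal R$ for which both $g(u/\sqrt r)<t$ and $g(-u/\sqrt r)<t$. Put $r(u)=0$ if there is no such $r$. We claim that $\mu=E_P\,r(U)<1$.

Suppose that $\mu\ge1$. Draw $u$ from the law $r(u)\,dP(u)/\mu$, and let $\tilde U=\pm u/\sqrt{r(u)}$ with an independent symmetric sign. Then $\tilde U$ is centered, and its covariance is $\mu^{-1}E_P(UU'1_{r(U)>0})\preceq\Omega$. But $g(\tilde U)<t$ almost surely, which contradicts (20).

If $r(u)<k\epsilon$, then at the next grid point one of the two signs gives $g\ge t$. Hence $\beta(u)^2\ge t/(r(u)+\epsilon)$. If $r(u)=k\epsilon$, then $M\le r(u)$. Since $a\ge t$, in both cases

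$$\min\{M,a/\beta(u)^2\}\le(a/t)\{r(u)+\epsilon\}.$$

Taking expectations gives (19).

*Step 4: conclusion.* Apply Lemma 1 to the list just constructed. Take its accuracy parameter so small that the resulting decrease in β changes $\min\{M,a/\beta_+^2\}$ by at most ε. Part 2 of Theorem 1, A3.2 and (19) give

$$R_n(\hat m(x),M)\le(1+\epsilon)(1+\kappa\sigma^2)/e_n+\epsilon+o(1).$$

Since $e_n\ge\kappa^{-2}$, for each integer $j$ there are an estimator $\hat m_j$ of the form (4) and an index $n_j$ such that $R_n(\hat m_j,j)\le1/e_n+1/j$ for $n\ge n_j$. Take the $n_j$ increasing, and use $\hat m_j$ for $n_j\le n<n_{j+1}$. Because $R_n$ increases with $M$, this estimator has limiting risk at most $1/\liminf e_n$. □

**Proof of Theorem 3.** Lemma 3, applied to a single normal law, gives $\operatorname{eff}(\mathcal P)\le\operatorname{eff}(\mathcal N)\le1$.

*Part 1.* Fix τ, and use the rule (8) with a $\tau^2$-net of size $e^{o(n)}$. Each candidate $B$ satisfies $\|B\|\le\kappa$ and $\operatorname{tr}B\ge n/\kappa$. Given $\hat U$, the variable $Z'B\hat U$ is centered normal with variance at most $\kappa^2\|\hat U\|^2=O_p(n)$. A union bound and (F3) give

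$$Z'BW/\tau=Z'B\hat U/\tau+Z'BZ=\operatorname{tr}B+o_p(n),$$

uniformly over the candidates. Thus $b=(1+o_p(1))\operatorname{tr}\hat B/(\sqrt n\,\|\hat BW\|)$.

Let $B_0$ be the inverse of a net point within $\tau^2$ of Ω. By the minimizing property of $\hat B$ and (12),

$$\frac{a(\Omega)}{b_+^2}\le\frac{\operatorname{tr}\Omega^{-1}\;\|B_0(U+\tau Z)\|^2}{(\operatorname{tr}B_0)^2}+o_p(1).$$

The expectation of the first term on the right depends only on Ω. Indeed,

$$E\|B_0(U+\tau Z)\|^2=\operatorname{tr}B_0+\operatorname{tr}\{B_0^2(\Omega-B_0^{-1})\}+\tau^2\operatorname{tr}B_0^2\le\operatorname{tr}B_0+2\kappa^2\tau^2n.$$

Also $\operatorname{tr}\Omega^{-1}\le\operatorname{tr}B_0+\kappa^2\tau^2n$. Part 2 of Theorem 1 gives $\limsup_nR_n(\hat m(x),M)\le(1+2\kappa^3\tau^2)^2$ over $\mathcal P_n$, for every $M$. Let $\tau\to0$.

*Part 2.* We already have (a) ⇒ (b) ⇒ (c).

For (a) ⇒ (d) we use a minimum distance estimator in the manner of [28]. Take an ε-net of size $e^{o(n)}$. For each pair $\Gamma_1,\Gamma_2$ in it, choose a symmetric $A$ with $\|A\|\le1$ and $\operatorname{tr}A(\Gamma_1-\Gamma_2)=\|\Gamma_1-\Gamma_2\|_1$. For normal errors, (F3), A5 and (12) give $\max_A|\hat U'A\hat U-\operatorname{tr}A\Omega|=o_p(n)$. The net point Γ that minimizes $\max_A|\hat U'A\hat U-\operatorname{tr}A\Gamma|$ is then within $3\epsilon+o_p(1)$ of Ω. Letting $\epsilon\to0$ slowly proves (d).

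It remains to show that (c) and (d) fail when (a) fails. In that case there are $\epsilon,c>0$ such that, along a subsequence, $\mathcal C_n$ contains matrices $\Gamma_1,\dots,\Gamma_k$ at mutual distance at least ε, with $k=\lceil e^{cn}\rceil$. We may decrease $c$ so that $c\le\epsilon^2/(32\kappa^8)$.

Fix $t>0$ with $t^2\kappa^2\le\min(c,1/4)$, and put $\Omega_j=(1-t)I_n+t\Gamma_j$. These matrices lie in $\mathcal C_n$ by A4. Let $m=0$, let $j$ be uniform on $\{1,\dots,k\}$, and let $U\sim N(0,\Omega_j)$ given $j$.

The eigenvalues λ of $\Omega_j$ satisfy $|\lambda-1|\le t\kappa\le1/2$. The divergence of $N(0,\Omega_j)$ from $N(0,I_n)$ is therefore

$$\tfrac12\sum(\lambda-1-\ln\lambda)\le nt^2\kappa^2/2\le cn/2.$$

By (F6), every procedure for identifying $j$ errs with probability at least $1/2-o(1)$. The $\Omega_j$ are $t\epsilon$-separated, so (d) fails.

Suppose that (c) holds. Then $e(\mathcal N_n)\to1$ by Theorem 2. By (6), $\psi(U)=E(\Omega_j^{-1}U\mid U)$ satisfies $E\|\psi(U)-\Omega_j^{-1}U\|^2=o(n)$.

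Given $j$, and for $l\neq j$, the vector $(\Omega_l^{-1}-\Omega_j^{-1})U$ has the law of $AZ$, where $A=\Omega_l^{-1}(\Omega_j-\Omega_l)\Omega_j^{-1/2}$. Since $\|\cdot\|_F\ge n^{-1/2}\|\cdot\|_1$,

$$\|A\|_F^2\ge t^2\epsilon^2n/\kappa^3,\qquad\|A\|^2\le t^2\kappa^5.$$

By (F3),

$$P\big(\|AZ\|^2\le\tfrac12\|A\|_F^2\big)\le\exp\{-\|A\|_F^2/(16\|A\|^2)\}\le e^{-2cn}.$$

So, with probability tending to one, $\|\Omega_l^{-1}U-\Omega_j^{-1}U\|^2\ge t^2\epsilon^2n/(2\kappa^3)$ for all $l\ne j$. The minimizer over $l$ of $\|\psi(U)-\Omega_l^{-1}U\|$ then equals $j$ with probability tending to one. This contradicts (F6). □

**Proof of Theorem 4.** Arrange the errors of a group in an $N\times J$ matrix $\mathbf U$, and put $\hat\Sigma=\mathbf U'\mathbf U/N$. The corresponding part of $\Omega^{-1}U$ is $\mathbf U\Sigma^{-1}$.

*Step 1: the two inequalities.* For normal errors, apply in each group the rule $\psi(\mathbf U)=(N-J-1)\mathbf U(\mathbf U'\mathbf U)^{-1}$ of [8]. Since $E(\mathbf U'\mathbf U)^{-1}=\Sigma^{-1}/(N-J-1)$, expanding the square gives

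$$E\|\psi(\mathbf U)-\mathbf U\Sigma^{-1}\|_F^2=(J+1)\operatorname{tr}\Sigma^{-1}.$$

By (6), $e(\mathcal N_n)\ge1-(J+1)/N$.

For arbitrary errors, take in each group $\psi(\mathbf U)=\mathbf UA$, where $A=(\hat\Sigma+\rho I_J)^{-1}$ and $\rho>0$. This map is bounded and has bounded derivatives. Differentiation gives

$$\operatorname{div}\psi=N\operatorname{tr}A-\operatorname{tr}(A\hat\Sigma A)-\operatorname{tr}(A\hat\Sigma)\operatorname{tr}A\ge(N-J-1)\operatorname{tr}A.$$

Also $\|\psi\|_F^2=N\operatorname{tr}(A\hat\Sigma A)\le N\operatorname{tr}A$. Let $Q=\sum_j\pi_jP_j$ have finite information, and combine the groups into one vector field Ψ. Integration by parts and the Cauchy–Schwarz inequality give the first inequality in

$$\mathcal I(Q)\ge\frac{(E\operatorname{div}\Psi)^2}{E\|\Psi\|^2}\ge\frac{(N-J-1)^2}N\sum_gE\operatorname{tr}A_g\ge\Big(1-\frac{J+1}N\Big)^2\sum_j\pi_j\operatorname{tr}(\Omega_{P_j}+\rho I_n)^{-1}.$$

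The last one is Jensen's inequality under each $P_j$. Letting $\rho\to0$ gives $e(\mathcal P_n)\ge\{1-(J+1)/N\}^2$. Theorem 2 now yields both inequalities.

*Step 2: sharpness for $G=1$.* Here $J,N\to\infty$ and $J/N\to\gamma$. Fix $\epsilon\in(0,1)$ and $\lambda\ge1$. Put $k=\lfloor\epsilon J\rfloor$ and $c_\gamma=(1-\sqrt\gamma)^2/2$.

Let $B$ be a $k\times(J-k)$ matrix with iid $N(0,\epsilon/J)$ entries. Let $\mathbf U=(\mathbf U_1,\mathbf U_2)$, with $\mathbf U_2=\mathbf U_1B'+\lambda^{-1/2}\mathbf Z$. Here $\mathbf U_1$ and $\mathbf Z$ are standard normal matrices of sizes $N\times(J-k)$ and $N\times k$, independent of each other and of $B$. Denote the law of $\mathbf U$ by $Q$.

Given $B$, the rows are iid $N(0,\Sigma)$ for some Σ. By (F7), $\|B\|\le3$ with probability tending to one, and then the eigenvalues of Σ lie in $[(16\lambda)^{-1},16]$. Moreover,

$$J^{-1}\operatorname{tr}\Sigma^{-1}=J^{-1}(J-k+\lambda k+\lambda\|B\|_F^2)\to a_0:=1-\epsilon+\lambda\epsilon+\lambda\epsilon^2(1-\epsilon)$$

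in mean.

The last $k$ columns of $\mathbf U\Sigma^{-1}$ are $\lambda(\mathbf U_2-\mathbf U_1B')$. Given $\mathbf U$, the rows of $B$ are independent and normal, with covariance $(\lambda\mathbf U_1'\mathbf U_1+J\epsilon^{-1}I)^{-1}$. The term subtracted in (6) is therefore at least

$$k\lambda\,E\sum_{i=1}^{J-k}\frac{\lambda s_i}{\lambda s_i+J/\epsilon},$$

where the $s_i$ are the eigenvalues of $\mathbf U_1'\mathbf U_1$. By (F7), $\min_is_i\ge c_\gamma J$ with probability tending to one. Hence

$$\limsup_n\frac{\mathcal I(Q)}n\le\iota:=a_0-\gamma\lambda\epsilon(1-\epsilon)\frac{c_\gamma\lambda\epsilon}{c_\gamma\lambda\epsilon+1}.$$

For $\kappa\ge16\lambda$, Lemma 3 gives $\operatorname{eff}(\mathcal N)\le\iota/a_0$. This bound tends to $1-\gamma$ as $\lambda\to\infty$ and then $\epsilon\to0$.

For arbitrary errors, decompose the same law $Q$ by conditioning on $\hat\Sigma$. The law $Q$ is invariant under left multiplication by orthogonal matrices. Each conditional law is therefore centered, with covariance $I_N\otimes\hat\Sigma$. By (F7), the eigenvalues of $\hat\Sigma$ lie in $[c_\gamma/(16\lambda),64]$ with probability tending to one.

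Given $B$, work in an eigenbasis of Σ. Each diagonal entry of $\hat\Sigma^{-1}$ is the corresponding entry of $\Sigma^{-1}$ times a variable distributed as $N/\chi^2_{N-J+1}$. That variable tends to $1/(1-\gamma)$ in mean. Hence $J^{-1}\operatorname{tr}\hat\Sigma^{-1}\to a_0/(1-\gamma)$ in probability. For large κ, Lemma 3 gives $\operatorname{eff}(\mathcal P)\le(1-\gamma)\iota/a_0$, and this tends to $(1-\gamma)^2$.

*Step 3: sharpness for $J=1$.* For large $n$, $N=2/\gamma\ge3$ is fixed, and $G\to\infty$. We take the groups to be iid. Information then adds over groups, and $a(\Omega_P)$ obeys the law of large numbers, so Lemma 3 applies.

For normal errors, give the precision α of a group a density proportional to $\alpha^{-2}$ on $[\kappa^{-1},\kappa]$. Then $\chi=\alpha\|\mathbf U\|^2$ is $\chi^2_N$ and independent of α. Its posterior law is $\chi^2_{N-2}$, truncated to $[\|\mathbf U\|^2/\kappa,\kappa\|\mathbf U\|^2]$. Call the posterior mean $\bar\chi$. By (6) and Lemma 3,

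$$1-\operatorname{eff}(\mathcal N)\ge\frac{E\{\alpha(\chi-\bar\chi)^2/\chi\}}{N\,E\alpha}.$$

Under the law weighted by $\alpha/E\alpha$, $\ln\alpha$ is uniform on $[-\ln\kappa,\ln\kappa]$ and independent of χ. As $\kappa\to\infty$, the truncation points tend to $0$ and $\infty$ in probability, so $\bar\chi\to N-2$. By Fatou's lemma, the lower limit of the right side is at least $N^{-1}E\{(\chi-N+2)^2/\chi\}=2/N$.

For arbitrary errors, give each group the density $q^2$, where $q(u)=\|u\|^{1-N/2}\omega(\ln\|u\|)$ and ω is smooth, compactly supported and suitably normalized. These are the usual near-extremals of Hardy's inequality. Polar coordinates give

$$\frac{4\int\|\nabla q\|^2}{\int q^2/\|u\|^2}=(N-2)^2+4\,\frac{\int(\omega^{(1)})^2}{\int\omega^2}.$$

Dilating ω makes the last term smaller than any given $\epsilon>0$.

Now condition on the norms of the groups. Each group is then uniform on a sphere, with covariance $N^{-1}\|\mathbf U\|^2I_N$. For large κ these conditional laws belong to $\mathcal P_n$. Each group contributes $N^2/\|\mathbf U\|^2$ to $\operatorname{tr}\Omega^{-1}$ and $4\int\|\nabla q\|^2$ to the information of the mixture. Lemma 3 gives $\operatorname{eff}(\mathcal P)\le\{(N-2)^2+\epsilon\}/N^2$, and ε is arbitrary. □

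**Proof of Corollary 1.** The local linear weights enter the proofs only through (16) and Lemma 3. Take $\phi_0(t)=(t-EX_1)/(\operatorname{Var}X_1)^{1/2}$, which satisfies (10). Since $\sum_i\varepsilon_i=0$, the error of the least squares slope is $\sum_i(X_i-EX_1)\varepsilon_i/\sum_i(X_i-\bar X)^2$. So (15) gives (16). In Lemma 3, $m^\theta$ is affine and the scaled target is exactly θ.

It remains to remove A3.2, which is now used only to obtain (12). Let $\Pi=I_n-n^{-1}1_n1_n'$, so that $\|\hat U-\Pi U\|^2=o_p(n)$ always holds by (11). Under A5, $\bar U=o_p(1)$ and nothing changes. This leaves Theorem 2 for $\mathcal P_n$ and part 1 of Theorem 3, where we only know that $\bar U=O_p(1)$.

In these two cases let the rule also search over the inputs $w+s1_n$, where $s$ runs through the multiples of $1/n$ in $[-n,n]$. In Lemma 1 the candidates from all these inputs are pooled, with a common $Z^*$. In (8) the minimum is taken over $s$ as well, with $W+s1_n$ in place of $W$ and $|s|\le s_n$, where $s_n\to\infty$ so slowly that $s_n^2\{H_n(\tau^2)+\ln n\}=o(n)$.

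The number of candidates grows by a polynomial factor, so all the union bounds remain valid. With probability tending to one, some admissible $s$ satisfies $|s-\bar U|\le1/n$. For that $s$ we have $\|\hat U+s1_n-U\|^2=o_p(n)$, which takes the place of (12). □
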